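\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lead}{\operatorname{lead}}

\begin{document}
\title{The rate of linguistic drift in atomic signaling games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast language drifts in the atomic signaling game of Fox, Touri, and Shamma, in which $N$ agents imitate the fittest agent or mutate. The agents share a revision probability and start from a common efficient language. All parameters other than $N$, including the mutation probability, are fixed. When there are more symbols than objects, the first change in the meaning of a symbol takes $N^{\theta+o(1)}$ stages with probability tending to one, and changes recur at this rate over every longer polynomial horizon. We express $\theta$ through the probability that one of $m$ independent Gaussian autoregressive sequences stays in the lead, where $m$ is the number of objects. The exponent has order $\log m$, so no polynomial bound on the drift time holds for all vocabulary sizes. For unrestricted mutations, $\theta$ depends on neither the mutation probability nor the number of spare symbols, and as the revision probability vanishes it tends to the Brownian pursuit exponent, which is $1/2$ for two objects and $3/4$ for three. With equally many symbols and objects, drift takes exponentially long.
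\end{abstract}

\section{Introduction}

A communication system is useful because its users agree on it, and an individual who departs from the agreement is misunderstood. Nevertheless, words change their meanings, even in large communities. A model of the evolution of signaling should therefore say whether a working convention can be replaced, and how long this takes.

Signaling games \cite{Lewis,TN} provide a simple setting for these questions. Each player has one rule that assigns symbols to objects and another that assigns objects to symbols, and is rewarded when a partner recovers the intended object. Finite populations of such players were studied under weak selection by Pawlowitsch \cite{Paw}, and under imitation of the fittest agent by Fox, Touri, and Shamma \cite{FTS}. The latter authors argue that rare mutations keep the population at efficient languages while moving it from one such language to another, and they identify this motion with linguistic drift. They suggest that drift should be especially common when the numbers of objects and symbols differ, but they give no estimate of its speed.

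Existing results point in two directions. Leaving a strict equilibrium under global interaction takes a time exponential in the population size \cite{Ellison,BW}. On the other hand, behavior that does not affect payoffs can drift \cite{BS}. In particular, the interpretation of unused messages can change \cite{KS}, and neutral drift has been proposed as a source of language diversification \cite{PMR}. Time scales have been computed for neutral models of language change \cite{BBCM}. However, in a large population with a fixed mutation probability, every symbol is spoken by some mutants. Imitation of the fittest reacts to arbitrarily small fitness differences, so the interpretation of a spare symbol does not evolve neutrally. We know of no earlier estimate of the drift time in this situation.

In this paper we prove a lower bound on the drift time for the dynamics of \cite{FTS}, together with an upper bound with the same exponent. We assume a common revision probability, start from a common efficient language, and let the population size $N$ grow with all other parameters fixed. This differs from the limit of vanishing mutation probability taken in \cite{FTS}, and we do not use the stochastic stability statements of that paper. With $m$ objects and $n>m$ symbols, a change of meaning takes $N^{\theta+o(1)}$ stages. With $n=m$ it takes $e^{\Theta(N)}$ stages. One spare symbol therefore makes drift polynomial, which confirms the suggestion of \cite{FTS}. But $\theta$ has order $\log m$, and under unrestricted mutation it cannot be lowered by adding symbols or by raising the mutation probability.

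The mechanism is as follows. The fittest agent hears a spare symbol as the object for which the most mutants happen to speak it. These $m$ mutant counts have equal means and fluctuate on the scale $\sqrt N$. Speaking the symbol becomes worthwhile only when it is understood as widely as the established word, up to about $\sqrt N$ hearers. For this, one count must stay in the lead for order $\log N$ consecutive stages, an event of polynomially small probability.

Our main tool is accordingly the theory of \emph{persistence} \cite{BMS,AMZ}. The continuous-time version of the contest above is the pursuit problem of Bramson and Griffeath \cite{BG}, whose exponent grows logarithmically with the number of contestants \cite{Kesten,LS,Molchan}. Our contribution is to show that this contest governs the population dynamics. The main difficulty is that an object can acquire synonyms, so that the spare symbols have to be released before they can be used again.

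Section~2 recalls the game. Section~3 defines the dynamics and proves the main result. Section~4 treats equally many objects and symbols, and Section~5 lists some open questions. The persistence estimates are collected in an appendix.

\section{Signaling Games}

\subsection{Setup}

We have $m$ objects and $n$ symbols, where $2\le m\le n$. The case $m>n$ is obtained by exchanging the roles of objects and symbols in all definitions. A \emph{language} is a pair $(P,Q)$ of binary row-stochastic matrices of sizes $m\times n$ and $n\times m$, used for speaking and hearing respectively. It is \emph{aligned} if $\tr(PQ)=m$.

We regard objects and symbols as disjoint sets. The letter $i$ always denotes an object, $j$ a symbol, and $u,v,w$ either. A language is then a single map $g$, with $g(i)=j$ if $P_{ij}=1$ and $g(j)=i$ if $Q_{ji}=1$. We call $g(u)$ the value of $g$ in \emph{row} $u$ and write $\tr(g)=\tr(PQ)$. Thus $g$ is aligned exactly when $g(g(i))=i$ for all objects $i$.

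\subsection{The atomic signaling game}

In a society of $N$ agents, the fitness of agent $\nu$ is
\[
f_\nu=\frac1{N-1}\sum_{\nu'\ne\nu}\big(\tr(P_\nu Q_{\nu'})+\tr(P_{\nu'}Q_\nu)\big).
\]
Let $x(u,v)$ be the fraction of agents whose language maps $u$ to $v$. If agent $\nu$ has language $g$, then
\begin{equation}\label{eq:fit}
(N-1)f_\nu=N\sum_u x(g(u),u)-2\,\tr(g).
\end{equation}
A state is \emph{optimal} if all agents have the same aligned language.

\section{Evolutionary Dynamics}

\subsection{The model}

Fix $p,\epsilon\in(0,1)$ and $d\ge1$, and put $r=\lfloor 2d\rfloor$. The $d$-disk of \cite{FTS} around a language consists of the languages that differ from it in at most $r$ rows. Let $|\rho|$ be the size of a disk. At each stage every agent, independently,
\begin{itemize}
\item keeps her language, with probability $1-p$;
\item copies an agent of maximal fitness, with probability $\alpha=p(1-\epsilon)$;
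\item moves to a uniformly random language in the disk around her own, with probability $p\epsilon$.
\end{itemize}
Ties between fittest agents are broken uniformly, either by one draw per stage or separately for each imitator. Our results hold for both conventions. Mutation is \emph{unrestricted} if $r\ge m+n$, as in the simulations of \cite{FTS}.

Let $\F_t$ be the history up to time $t$, including the shared tie-breaking draw if there is one. Let $\pi_t(u,v)$ be the probability, given $\F_t$, that a language copied from the time-$t$ population maps $u$ to $v$. Given $\F_t$, the agents update independently.

Consider the effect of a mutation on one row. If exactly $r$ other rows change, this row is kept. Otherwise its new value is uniform. Let $\kappa_1$ and $\kappa_2$ be the probabilities of the first case for an object row and a symbol row. With $\Pi(z)=(1+(n-1)z)^{m-1}(1+(m-1)z)^{n-1}$, the numbers $|\rho|\kappa_1$ and $|\rho|\kappa_2$ are the coefficients of $z^r$ in $(1+(m-1)z)\Pi(z)$ and $(1+(n-1)z)\Pi(z)$. Hence $\kappa_1\le\kappa_2<1$. Define
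\[
a=1-p+p\epsilon\kappa_1,\qquad b=1-p+p\epsilon\kappa_2,
\]
so that $1-p\le a\le b<1-\alpha$. For unrestricted mutation, $a=b=1-p$. The population frequencies satisfy
\begin{equation}\label{eq:rec}
\begin{aligned}
x_{t+1}(i,j)&=a\,x_t(i,j)+\alpha\pi_t(i,j)+\frac{1-a-\alpha}{n}+\frac{\xi_{t+1}(i,j)}{\sqrt N},\\
x_{t+1}(j,i)&=b\,x_t(j,i)+\alpha\pi_t(j,i)+\frac{1-b-\alpha}{m}+\frac{\xi_{t+1}(j,i)}{\sqrt N}.
\end{aligned}
\end{equation}
Given $\F_t$, each $\sqrt N\xi_{t+1}(u,v)$ is a sum of $N$ independent centered indicator variables.

\subsection{The rate of drift}

We start from an optimal state with language $g_0$. Symbol $j$ \emph{prevails} for object $i$ at time $t$ if it maximizes $x_t(i,\cdot)$. The \emph{meaning} of $j$ is initially $g_0(j)$. Whenever $j$ prevails for an object other than its current meaning, that object becomes its meaning (the first such object, if there are several). We call this event a \emph{shift}. Let $T$ be the time of the first shift and $S(t)$ the number of shifts up to time $t$.

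Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $G_0=0$ and $G_t=aG_{t-1}+\gamma_t$. Define
\begin{equation}\label{eq:lambda}
\lambda_m(a)=\lim_{K\to\infty}\Pr\Big(G_t(1)=\max_l G_t(l)\text{ for }1\le t\le K\Big)^{1/K},
\qquad
\theta=\frac{\log\lambda_m(a)}{2\log b}.
\end{equation}
By Lemma~\ref{lem:basic} in the appendix, the limit exists and $0<\theta<\infty$.

\begin{theorem}\label{thm:main}
Fix $2\le m<n$, $p,\epsilon\in(0,1)$ and $d\ge1$, and start from an optimal state. Then, in probability as $N\to\infty$,
\[
\frac{\log T}{\log N}\to\theta
\qquad\text{and}\qquad
\frac{\log S(N^A)}{\log N}\to A-\theta\quad\text{for each fixed }A>\theta .
\]
\end{theorem}

The proof occupies the rest of this subsection. We first describe the paths of the process when the noise is of ordinary size. We then show that every shift is preceded by a long lead, which gives the lower bound on $T$. Finally, we construct shifts at the matching rate.

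Throughout, $N$ is large, and $c,C$ are positive constants depending only on the fixed parameters. Estimates conditional on $\F_t$ are uniform in $t$ and in the history, so they also hold at stopping times. Put
\[
L=\Big\lceil\frac{\log N}{2\log(1/b)}\Big\rceil,\qquad
k=\big\lceil\sqrt{\log N}\,\big\rceil,\qquad
\eta=\frac{\log N}{(1-b)\sqrt N}.
\]
We will use that $\lambda_m(a)^L=N^{-\theta+o(1)}$, $c^k=N^{-o(1)}$, $b^k\log N\to0$, and $b^L\le\eta=o(b^{L-k})$.

Let $y_t$ be the empirical distribution of languages, and let $\tau$ be the first $t\ge1$ with
\[
\|y_t-\E[y_t\mid\F_{t-1}]\|_1>\frac{\log N}{\sqrt N}.
\]
By Hoeffding's inequality, this has conditional probability at most $Ce^{-c\log^2N}$ at each stage. The probability that $\tau$ falls in a given window of polynomial length is therefore smaller than every power of $N$. We may thus discard this event when proving lower bounds of order $N^{-\theta+o(1)}$, and we do so without further comment.

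To separate imitation from noise, define the \emph{usage} $U$ and the \emph{deficit} $D$ by
\begin{align*}
U_0(i,j)&=x_0(i,j),& U_{t+1}(i,j)&=aU_t(i,j)+\alpha\pi_t(i,j),\\
D_0(j,i)&=1-x_0(j,i),& D_{t+1}(j,i)&=bD_t(j,i)+\alpha(1-\pi_t(j,i)).
\end{align*}
Both lie in $[0,1]$. Let $e_0=0$, $e_{t+1}=ae_t+(1-a-\alpha)/n$, and $e'_0=1$, $e'_{t+1}=be'_t+\alpha+(1-b-\alpha)/m$. Note that $\sup_te_t<1/n$. Summing the noise in \eqref{eq:rec} gives, for $t<\tau$,
\begin{equation}\label{eq:dec}
|x_t(i,j)-e_t-U_t(i,j)|\le\eta,\qquad |x_t(j,i)-e'_t+D_t(j,i)|\le\eta .
\end{equation}

Mutation keeps every language available, so imitation acts as a best reply in each row.

\begin{claim}\label{cl:br}
For $t<\tau$, the language $g_0$ is present and every $\pi_t(u,v)$ belongs to $\{0,1\}\cup[c,1-c]$. If also $t\ge m+n$ and $\pi_t(u,v)>0$, then $x_t(v,u)\ge x_t(w,u)-2/N$ for all $w$.
\end{claim}

\begin{proof}
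Before $\tau$ we have $y_{s+1}(g')\ge(p\epsilon/|\rho|)\,y_s(g)-o(1)$ whenever $g'$ is in the disk around $g$. For $t\le m+n$, the languages present are therefore exactly those within $rt$ rows of $g_0$, each with frequency at least $c$. For $t\ge m+n$, start from a most frequent language at time $t-m-n$ to see that every language has frequency at least $c$ at time $t$. This proves the first assertion. For the second, use \eqref{eq:fit} to compare a copied language with the one obtained by changing its row $u$ to $w$. Their traces differ by at most one.
\end{proof}

Together with \eqref{eq:dec}, this gives, for $m+n\le t<\tau$,
\begin{equation}\label{eq:br}
\begin{aligned}
\pi_t(i,j)>0&\ \Longrightarrow\ D_t(j,i)\le\min_{j'}D_t(j',i)+3\eta,\\
\pi_t(j,i)>0&\ \Longrightarrow\ U_t(i,j)\ge\max_{i'}U_t(i',j)-3\eta .
\end{aligned}
\end{equation}
Define the \emph{lead} $\Lambda_t(u,v)=\sqrt N\,\big(x_t(u,v)-\max_{w\ne u}x_t(w,v)\big)$. In the same range of times,
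\begin{equation}\label{eq:lead}
\Lambda_t(u,v)>2/\sqrt N\ \Longrightarrow\ \pi_t(v,u)=1 .
\end{equation}

The following terms refer to the copied languages, not to the mutants. Set $\pi_s=\pi_0$ for $s<0$. At time $t$, symbol $j$ is
\begin{itemize}
\item \emph{used for} $i$ if $\pi_t(i,j)>0$, and \emph{heard as} $i$ if $\pi_t(j,i)=1$;
\item \emph{owned} by the object for which it was last used before time $t$, or by $g_0(j)$ if it has not been used;
\item \emph{dormant} if $U_t(i,j)\le6\eta$ for all $i$;
\item \emph{ready for} $i$ if it was heard as $i$ at time $t-1$, $\Lambda_t(i,j)>2/\sqrt N$, and $D_t(j,i)\le C_0\eta$.
\end{itemize}
The constant $C_0$ is supplied by the next claim, which also shows that the owner is unique. A dormant symbol stays dormant until it is used. Since $\eta=o(a^k)$, it has not been used in the preceding $k$ stages.

\begin{claim}\label{cl:str}
There is a constant $C_0$ such that the following hold at all times before $\tau$.
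\begin{enumerate}
\item[(a)] If $j$ is used for $i$ at time $t$, then $D_t(j,i)\le C_0\eta$, and $j$ was heard as $i$ throughout $[t-L+k,t-1]$.
\item[(b)] Uses of a symbol for different objects are at least $L-k$ stages apart.
\item[(c)] At each time $t>m+2n$, every object has a symbol that is ready for it.
\item[(d)] If $i$ does not own $j$, then $U_t(i,j)=o(1)$. For $t\ge m+n$, a symbol that is not dormant is heard as its owner.
\end{enumerate}
\end{claim}

\begin{proof}
If $j$ is not heard as $i$ at a time $s<t$, then $D_t(j,i)\ge c\,b^{t-s}$ by Claim~\ref{cl:br}. Since $\eta=o(b^{L-k})$, the deficit bound in (a) implies the rest of (a). This implies (b), because two closer uses would require $j$ to be heard as two objects just before the first use. So (a) and (b) hold for as long as the deficit bound does.

We first show by induction that every language $g$ copied at a time $t\le m+2n$ satisfies $g(g_0(i))=g_0(g(i))=i$ for all $i$. If this holds before $t$, then $D_t(g_0(i),i)=0$, and $U_t(i,j)=0$ unless $g_0(j)=i$. By \eqref{eq:dec}, $g_0(u)$ maximizes $x_t(\cdot,u)$ up to $2\eta$ for each $u$. As $g_0$ is present, \eqref{eq:fit} shows that $g(u)$ does so up to $C\eta$. Now $U_t(i,g_0(i))\ge a^t$, and $D_t(j,i)\ge b^t$ if $g_0(j)\ne i$. This forces both identities for $g$. We also obtain the deficit bound at these times if $C_0$ is large enough.

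Put $C_1=3/(1-b)$ and take $C_0\ge C_1+3$. By \eqref{eq:br}, the deficit bound at later times follows from
\begin{equation}\label{eq:inv}
\min_jD_t(j,i)\le C_1\eta\quad\text{for every }i .
\end{equation}
We know \eqref{eq:inv} for $t\le m+2n$. Suppose it holds up to some time $t\ge m+2n$, and fix $i$. Among the $n+1$ times $t-n,\dots,t$ there are two, $s<s'$, at which the same symbol $j$ is used for $i$. At all times in $[s+1,t+1]$ we have $U(i,j)\ge c$. At the same times $U(i',j)\le a^{L-k}=o(1)$ for $i'\ne i$, by (b). By \eqref{eq:br}, $j$ is heard as $i$ throughout $[s+1,t]$. Hence
\[
D_{t+1}(j,i)\le b\,D_{s'}(j,i)\le b(C_1+3)\eta\le C_1\eta .
\]
This proves \eqref{eq:inv} at time $t+1$ and shows that $j$ is then ready for $i$. We have proved (a)--(c).

For (d), a symbol that has never been used has zero usage. Otherwise let $s<t$ be the time of its last use, and $i$ its owner. Then $U_t(i,j)\ge c\,a^{t-1-s}$, while (b) gives $U_t(i',j)\le a^{t-1-s+L-k}\le U_t(i,j)/2$ for $i'\ne i$. If $j$ is not dormant, the owner's usage therefore exceeds all others by more than $3\eta$, and \eqref{eq:br} applies.
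\end{proof}

We next describe the noise. Say that the step from $t$ to $t+1$ \emph{favors} $(u,v)$ if $\xi_{t+1}(u,v)\ge\xi_{t+1}(w,v)+1$ for all $w\ne u$.

\begin{claim}\label{cl:noise}
\begin{enumerate}
\item[(a)] For any $i,j,i',j'$, a step favors both $(i,j)$ and $(j',i')$ with conditional probability at least $c$.
\item[(b)] Let $k\le t<\tau$. If $j$ is unused throughout $[t-k,t]$, then $(\xi_{t+1}(i,j))_i$ satisfies conditions (H1) and (H2) of the appendix, given $\F_t$. The same holds for $(\xi_{t+1}(j',i),\xi_{t+1}(j,i))$ if two distinct symbols $j,j'$ are both heard as $i$ throughout $[t-k,t]$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) The event involves one indicator from each row, namely $1\{g(u)=j\}$ for objects $u$ and $1\{g(u)=i'\}$ for symbols $u$. An agent changes none of them with probability at least $1-p$. She changes any prescribed one, and no other, with probability at least $p\epsilon/|\rho|$. Their conditional covariance matrix is therefore at least $c$ times the identity. Along any sequence of populations with $N\to\infty$, the central limit theorem gives a subsequence on which these $m+n$ coordinates of $\xi$ converge to a nondegenerate Gaussian vector. The event contains a nonempty open set, so its probability is bounded away from zero.

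(b) Condition (H1) follows from Hoeffding's inequality. For (H2), let $Y$ be an agent's vector of indicators, $(1\{g(i)=j\})_i$ in the first case and $(1\{g(j')=i\},1\{g(j)=i\})$ in the second. Mutation commutes with relabeling the values within a row and with permuting rows of the same kind. Hence the law of $Y$ after a mutation depends only on $Y$ before it, symmetrically in the coordinates. During $[t-k,t]$, imitation sets all coordinates to $0$ in the first case and to $1$ in the second.

Thus $Y$ follows a fixed Markov kernel that commutes with permutations of the coordinates and contracts total variation by the factor $1-\alpha$. The empirical law of $Y$ at time $t$ is within $O((1-\alpha)^k+\eta)$ of the unique invariant law, which is exchangeable. The conditional covariance matrix of the noise is a linear function of this empirical law. It is therefore within $o(1)$ of a fixed exchangeable matrix, which is positive definite as in (a). A centered Gaussian vector with this covariance has the same coordinate differences, in law, as a positive multiple of a standard one. The central limit theorem gives (H2).
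\end{proof}

Part (a) lets us steer the process for $O(k)$ stages at a cost of $N^{-o(1)}$ in probability. If $\pi_t(u,v)\ge\pi_t(w,v)$ for all $w$ and the step favors $(u,v)$, then \eqref{eq:rec} gives
\begin{equation}\label{eq:steer}
\Lambda_{t+1}(u,v)\ge a\Lambda_t(u,v)+1,
\end{equation}
with $b$ in place of $a$ if $u$ is a symbol. After $k$ or more such steps, an initial lead of at least $-C\log N$ has become at least $1/2$.

In particular, suppose $j$ is ready for $i$ and successive steps favor both $(i,j)$ and $(j,i)$. We call this \emph{promoting $j$ for $i$}. A ready symbol is heard as $i$ by \eqref{eq:lead}, and is used for no other object by Claim~\ref{cl:str}(a). So \eqref{eq:steer} applies to both pairs, and $j$ stays ready. Initially $\Lambda(j,i)\ge-C\log N$ by \eqref{eq:dec}. Hence, from the end of the $k$th step of a promotion onwards,
\begin{equation}\label{eq:promo}
\Lambda(j,i)\ge1/2\quad\text{and}\quad\pi(i,j)=1 .
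\end{equation}

We can now prove the lower bound on $T$. Say that a \emph{run} starts at time $t\ge k$ if $t+L-4k<\tau$ and some symbol is dormant and heard as one fixed object throughout $[t,t+L-4k]$.

\begin{claim}\label{cl:run}
Given $\F_t$, a run starts at $t$ with probability at most $N^{-\theta+o(1)}$. For $t<\tau$, $S(t)$ is at most $n$ times the number of times in $[k,t]$ at which a run starts.
\end{claim}

\begin{proof}
Fix the symbol $j$ and the object $i$, and let $Z_s=\sqrt N\,(x_{t+s}(i',j)-e_{t+s})_{i'}$, with $i$ as the first coordinate. If $j$ is dormant at $t$, then $|Z_0|\le7\eta\sqrt N=O(L)$. Until $j$ is used or $\tau$ occurs, $Z$ is autoregressive with coefficient $a$, and Claim~\ref{cl:noise}(b) applies to its noise. During a run, its first coordinate is within $2/\sqrt N$ of the largest, by Claim~\ref{cl:br}. Lemma~\ref{lem:pers}(b) bounds the probability by $\lambda_m(a)^{L+o(L)}=N^{-\theta+o(1)}$.

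If $j$ prevails for $i$, then $x_t(i,j)\ge1/n$, so $U_t(i,j)\ge c$ by \eqref{eq:dec}, and $i$ owns $j$ by Claim~\ref{cl:str}(d). Initially the meaning and the owner agree. So there are at most as many shifts as changes of owner.

Suppose that $j$ is used at time $s$ for an object $i$ other than its owner. By Claim~\ref{cl:str}(a,b), we have $s\ge L-k$, and throughout $[s-L+2k,s-1]$ the symbol is heard as $i$ while it has its old owner. By Claim~\ref{cl:str}(d) it is dormant at these times. Hence a run starts at $s-L+2k$.
\end{proof}

By Markov's inequality, for fixed $A>0$ and $\delta>0$, we have $S(N^A)\le N^{A-\theta+\delta}$ with probability tending to one. In particular, $T>N^A$ with probability tending to one if $A<\theta$.

For the converse bounds, call $j$ \emph{free} at time $t$ if it is dormant at $t$ and is not heard as any one object throughout $[t-2k,t-1]$. Call $t$ \emph{open} if $k\le t<\tau$ and some symbol is free at $t$. Put $H=2L$.

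\begin{claim}\label{cl:cap}
If $t$ is open, then a shift occurs in $(t,t+H]$ with conditional probability at least $N^{-\theta-o(1)}$.
\end{claim}

\begin{proof}
Let $j$ be free, and let $i$ be an object other than its current meaning. By Claim~\ref{cl:str}(a), $j$ is unused throughout $[t,t+k]$. Since it is dormant, $\Lambda_t(i,j)\ge-C\log N$. Require the first $k$ steps to favor $(i,j)$, so that $\Lambda_{t+k}(i,j)\ge1/2$.

Let $t'$ be the earlier of $t+k+L$ and the next time at which $j$ is used. By Claim~\ref{cl:noise}(b) and Lemma~\ref{lem:pers}(a), with probability at least $N^{-\theta-o(1)}$ we have $\Lambda_s(i,j)>2/\sqrt N$ for all $s\in[t+k,t']$. Then $j$ is heard as $i$ at these times. If it is used at $t'$, then by Claim~\ref{cl:str}(a) it is used for $i$ and $D_{t'}(j,i)\le C_0\eta$. Otherwise $D_{t'}(j,i)\le b^L\le\eta$. In both cases $j$ is ready for $i$.

Now promote $j$ for $i$ during $2k$ steps. By \eqref{eq:promo}, at the end we have $U(i,j)\ge\alpha$ and $U(i,j')\le a^k$ for $j'\ne j$. So $j$ prevails for $i$, and a shift has occurred. The $3k$ steered steps cost a factor $c^{3k}=N^{-o(1)}$.
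\end{proof}

There may be no free symbol, because the spare symbols may all be serving as synonyms. The next claim shows that releasing one costs no more than capturing one. This is where we use $n>m$.

\begin{claim}\label{cl:rel}
If $k\le t<\tau$, then $(t,t+H]$ contains an open time with conditional probability at least $N^{-\theta-o(1)}$.
\end{claim}

\begin{proof}
Choose a ready symbol for each object at time $t$, and let $j$ be a symbol that was not chosen. If $j$ was used at time $t-1$, let $i$ be the object for which it was used. Otherwise take any $i$ with $\pi_{t-1}(j,i)>0$. Claim~\ref{cl:str}(a,d) gives two facts.
\begin{enumerate}
\item[(i)] There is no $i'\ne i$ such that $j$ was heard as $i'$ at both times $t-2$ and $t-1$.
\item[(ii)] At time $t$, the symbol $j$ is dormant or owned by $i$.
\end{enumerate}
Let $t^*$ be the first time from $t+k$ on at which $j$ is not heard as $i$. By (i) and Claim~\ref{cl:str}(a), $j$ is used for no object other than $i$ during $[t,t^*]$. So (ii) remains true on this interval. It suffices to show that, with the stated probability,
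\begin{equation}\label{eq:goal}
t^*<t+H\quad\text{and}\quad j\text{ is not used for }i\text{ during }[t+k,t^*].
\end{equation}
Indeed, $j$ is dormant at $t^*$ by (ii) and Claim~\ref{cl:str}(d), and then also at $t^*+1$. It is free at $t^*+1$: use (i) if $t^*=t+k$, and otherwise use that it was heard as $i$ at $t^*-1$.

Let $j'$ be the symbol chosen for $i$, and let $L'=\lceil\log N/(2\log(1/a))\rceil\le L$. We keep $j'$ ahead of $j$ in three phases, stopping as soon as $t^*$ occurs.

First, promote $j'$ for $i$ until time $t_1=t+3k$. By \eqref{eq:promo}, $j'$ is the only symbol used for $i$ during $[t+k,t_1]$. Afterwards, until time $t_1+L'-k$, the usage $U(i,j')$ is at least $\alpha a^{L'-k}>6\eta$, and $i$ owns $j'$ by Claim~\ref{cl:str}(b). So $j'$ is heard as $i$ until that time.

Second, require that
\begin{equation}\label{eq:ahead}
x_s(j',i)>x_s(j,i)+2/N
\end{equation}
up to time $t_2=t_1+L'-2k$. Before $t^*$ both symbols are heard as $i$, so $\sqrt N\,(x_s(j',i)-e'_s,\;x_s(j,i)-e'_s)$ is autoregressive with coefficient $b$. By Claim~\ref{cl:noise}(b) and Lemmas~\ref{lem:basic} and~\ref{lem:pers}(a), this phase succeeds with probability at least
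\[
\lambda_2(b)^{L'+o(L)}\ge\lambda_m(a)^{L+o(L)}=N^{-\theta-o(1)}.
\]
By Claim~\ref{cl:br}, $j$ is not used for $i$ while \eqref{eq:ahead} holds. At time $t_2$ it has been unused for $L'$ stages, and so it is dormant.

Third, fix $i'\ne i$ and require the next $k$ steps to favor $(i',j)$ and $(j',i)$. Since $j'$ is still heard as $i$, \eqref{eq:ahead} persists and $j$ stays unused. If $t^*$ has not occurred earlier, \eqref{eq:steer} gives $\Lambda_{t_2+k}(i',j)\ge1/2$, so $j$ is then heard as $i'$. Thus $t^*\le t_2+k<t+H$, and \eqref{eq:goal} holds. The steered steps cost a factor $c^{4k}=N^{-o(1)}$.
\end{proof}

Using these two claims in succession would only give the exponent $2\theta$. To obtain $\theta$, we show that one release provides many attempts at capture.

\begin{claim}\label{cl:open}
If $t$ is open, then $[t+H,t+2H]$ contains an open time with conditional probability at least $1-N^{-\theta+o(1)}$.
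\end{claim}

\begin{proof}
By Claim~\ref{cl:run}, we may assume that $t+2H<\tau$ and that no run starts in $[t,t+2H]$. Let $j$ be free at $t$. Suppose its next use is at a time $s\in[t,t+2H]$. It is then heard as one object throughout $[s-L+k,s-1]$, so freeness at $t$ forces $s-L+3k>t$. A run would start at $s-L+3k$, which we have excluded. So $j$ stays dormant throughout $[t,t+2H]$. If it were never free in $[t+H,t+2H]$, it would be heard as one object throughout $[t+H,t+2H-1]$, which again gives a run.
\end{proof}

Fix $\delta\in(0,\theta)$. From an open time $s_0$, let $s_{l+1}$ be the first open time in $[s_l+H,s_l+2H]$, for as long as there is one. Put $M=\lfloor N^{\theta-\delta}\rfloor$. By Claim~\ref{cl:open}, all of $s_0,\dots,s_M$ exist with probability at least $1/2$. Let $\phi$ be the probability of a shift in $(s_0,s_0+2HM]$. For each $l<M$, with probability at least $1/2-\phi$ the time $s_l$ exists and $(s_0,s_l]$ contains no shift. Applying Claim~\ref{cl:cap} at each $s_l$ gives
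\[
\phi\ge M N^{-\theta-\delta}(1/2-\phi),\qquad\text{so}\qquad \phi\ge N^{-3\delta}.
\]
By Claim~\ref{cl:rel}, from any time in $[k,\tau)$ an open time or $\tau$ is reached within $H\lceil N^{\theta+\delta}\rceil$ stages with probability at least $1/2$. Hence a shift or $\tau$ occurs within $N^{\theta+2\delta}$ stages with conditional probability at least $N^{-3\delta}/2$. Repeating this, a shift or $\tau$ occurs within $N^{\theta+6\delta}$ stages, except with probability $e^{-cN^\delta}$. A union bound shows that, with probability tending to one, $T\le k+N^{\theta+6\delta}$, and $S(N^A)\ge\frac12N^{A-\theta-6\delta}$ if $A>\theta+6\delta$. Since $\delta$ is arbitrary, Theorem~\ref{thm:main} follows.\qed

\subsection{Discussion}

To interpret $\theta$, let $\beta_m$ be the Brownian pursuit exponent: a given one of $m$ independent standard Brownian motions is the largest throughout $[1,s]$ with probability $s^{-\beta_m+o(1)}$ \cite{DeB,BG}. It is known that $\beta_2=1/2$ and $\beta_3=3/4$; see \cite{BMS}.

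\begin{proposition}
For fixed $p$ and $\epsilon$, the ratio $\theta/\log m$ lies between two positive constants, uniformly in $2\le m<n$ and $d\ge1$. For unrestricted mutation, $\theta$ depends only on $m$ and $p$, and
\[
\lim_{p\to0}\theta=\beta_m,\qquad
\lim_{m\to\infty}\frac{\theta}{\log m}=\frac{p}{2(2-p)\log\frac1{1-p}} .
\]
\end{proposition}

\begin{proof}
We have $a,b\in[1-p,1-\alpha]$, with $a=b=1-p$ for unrestricted mutation. Apply Lemmas~\ref{lem:basic} and~\ref{lem:asym}.
\end{proof}

Thus drift is polynomial for each vocabulary size, but the degree is unbounded. Under unrestricted mutation, $\epsilon$ drops out because it only changes the size of the fluctuations by a constant factor, and their size does not affect which count is in the lead.

The shifts do not require a breakdown of communication. Since $e'_t\ge\alpha/(1-b)\ge1-\epsilon$, Claim~\ref{cl:str}(a) shows that before $\tau$, each word spoken in a copied language is at that moment understood by a fraction at least $1-\epsilon-o(1)$ of the society.

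\section{Drift without spare symbols}

When $m=n$, optimal states are strict equilibria. The usual large deviation argument \cite{Ellison,BW} applies, and we include it for comparison.

\begin{theorem}
Fix $m=n\ge2$, $p,\epsilon\in(0,1)$ and $d\ge1$, and start from an optimal state. There are $c,C>0$ such that $e^{cN}\le T\le e^{CN}$ with probability tending to one.
\end{theorem}

\begin{proof}
Redefine $\tau$ with the threshold $\alpha(1-b)/4$. Then \eqref{eq:dec} holds with $\alpha/4$ in place of $\eta$, and Hoeffding's inequality gives $\tau>e^{cN}$ with probability tending to one. Suppose only $g_0$ has been copied before time $t<\tau$. Then $g_0$ is present. Moreover, $U_t(i,j)\ge\alpha$ and $D_t(j,i)=0$ if $j=g_0(i)$, while $U_t(i,j)=0$ and $D_t(j,i)\ge\alpha$ otherwise. So only $g_0(i)$ prevails for $i$. In every row $u$, the value $g_0(u)$ maximizes $x_t(\cdot,u)$ by a margin of at least $\alpha/2$. By \eqref{eq:fit}, only $g_0$ is copied at time $t$ when $N$ is large. Hence $T\ge\tau$.

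Conversely, from any state, all agents mutate to a prescribed language in $m+n$ stages with probability at least $(p\epsilon/|\rho|)^{N(m+n)}$. Choosing a language whose speaking strategy differs from that of $g_0$ gives the upper bound.
\end{proof}

\section{Concluding Remarks}

We have found the time scale of drift from an optimal state in large populations with a common revision probability and a fixed mutation probability. It is exponential without a spare symbol, and otherwise a power of $N$ determined by a persistence exponent.

We have not shown that the factor $N^{o(1)}$ in Theorem~\ref{thm:main} can be replaced by a constant. Unequal revision probabilities, which \cite{FTS} allows, would lead to a persistence problem for a sum of autoregressive sequences. It would also be interesting to let $\epsilon$ decrease with $N$. Once some languages are missing from the population, Claim~\ref{cl:br} no longer applies and exact ties in fitness become important.

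\begin{appendices}
\section{Persistence of a Leader}

For $z\in\mathbb R^m$, let $|z|$ be the maximum norm and let $\lead(z)=z(1)-\max_{l\ge2}z(l)$. The function $\lead$ is positively homogeneous and superadditive. With $G_t$ as in \eqref{eq:lambda}, put
\[
v_K=\Pr(\lead(G_t)\ge0\text{ for }1\le t\le K).
\]
The first lemma is standard; see \cite{AMZ} for the general theory.

\begin{lemma}\label{lem:basic}
The limit $\lambda=\lambda_m(a)$ exists, $v_K\le\lambda^K$, and $1/m\le\lambda<1$. Moreover, $\lambda_m(a)$ is nonincreasing in $m$ and nondecreasing in $a$.
\end{lemma}

\begin{proof}
Superadditivity gives $v_{K+K'}\ge v_Kv_{K'}$, so $\lambda=\sup_Kv_K^{1/K}\ge v_1=1/m$. The sum $\sum_{t\le K}(\max_lG_t(l)-G_t(1))$ has mean at least $cK$ and is a $C\sqrt K$-Lipschitz function of the $\gamma_t$. Gaussian concentration gives $v_K\le e^{-cK}$. Monotonicity in $m$ is clear. For $b\ge a$, the sequence with coefficient $b$ and the same noise equals $G_t+(b-a)\sum_{s=1}^{t-1}b^{s-1}G_{t-s}$, which gives monotonicity in $a$.
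\end{proof}

We need the same exponent when the noise is only approximately Gaussian. For each $N$, let $Z_t=aZ_{t-1}+\zeta_t$ be an adapted sequence in $\mathbb R^m$. Assume that, uniformly in $t$ and in the history:
\begin{enumerate}
\item[(H1)] the conditional expectation of $e^{|\zeta_t|}$ given the past is bounded by a constant;
\item[(H2)] as $N\to\infty$, the conditional law of $(\zeta_t(1)-\zeta_t(l))_{l\ge2}$ given the past converges weakly to that of $\sigma(\gamma_1(1)-\gamma_1(l))_{l\ge2}$, for a fixed $\sigma>0$.
\end{enumerate}

\begin{lemma}\label{lem:pers}
Let $M\to\infty$ and $0\le\delta_N\to0$ as $N\to\infty$. Conditionally on the history at time $0$:
\begin{enumerate}
\item[(a)] if $\lead(Z_0)\ge0$, then $\Pr(\lead(Z_t)>\delta_N\text{ for }1\le t\le M)\ge\lambda^{M+o(M)}$;
\item[(b)] if $|Z_0|\le CM$, then $\Pr(\lead(Z_t)\ge-\delta_N\text{ for }1\le t\le M)\le\lambda^{M+o(M)}$.
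\end{enumerate}
\end{lemma}

When the assumptions hold only until a stopping time, we continue the sequence with independent Gaussian noise. Then (a) bounds from below the probability of leading until the earlier of $M$ and the stopping time, and (b) bounds from above the probability of leading until $M$ without being stopped earlier.

\begin{proof}
We may take $\sigma=1$. For fixed $K$, given the history at time $s$, the coordinate differences of $(Z_{s+t}-a^tZ_s)_{t\le K}$ converge in law to those of $(G_t)_{t\le K}$, uniformly in $s$ and in the history.

(a) A block of $K$ stages that begins with a nonnegative lead keeps a lead above $\delta_N$ with probability at least $v_K-o(1)$. This gives the bound $(v_K-o(1))^{\lceil M/K\rceil}$. Let $N\to\infty$ and then $K\to\infty$.

(b) We have $\sum_{t=0}^M|Z_t|\le(|Z_0|+\sum_{t=1}^M|\zeta_t|)/(1-a)$. By (H1) and Markov's inequality, there is a constant $C_2$ such that the left side exceeds $C_2M$ with probability at most $\lambda^M$. Fix $R>C_2$. If $|Z_s|\le R$, the lead stays at least $-\delta_N$ for the next $K$ stages with probability at most
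\[
\Pr\big(\lead(G_t)\ge-2Ra^t\text{ for }t\le K\big)+o(1)
\le\frac{v_{K+1}}{\Pr(\lead(\gamma_1)\ge2R)}+o(1)\le C_R\lambda^K .
\]
The first inequality follows by prefixing one step with a lead of at least $2R$. The constant $C_R$ does not depend on $K$. Take $K$ so large that $C_R\lambda^K<1$.

Let $J=\lfloor M/K\rfloor-1$. For each offset $s\in\{0,\dots,K-1\}$, consider the $J$ blocks beginning at $s,s+K,\dots$. If $\sum_t|Z_t|\le C_2M$, then for some offset at most $C_2M/(KR)$ of the blocks begin with $|Z|>R$. A union bound over the offset and the set of remaining blocks bounds the probability in (b) by
\[
\lambda^M+K2^J(C_R\lambda^K)^{J-C_2M/(KR)} .
\]
Take $M$th roots and let $N$, $K$ and $R$ tend to infinity in that order.
\end{proof}

The last lemma is of a known type, and we give proofs for completeness. Part (a) is the autoregressive form of the leadership asymptotics in \cite{Kesten,LS,Molchan}. Part (b) concerns the effect of discrete sampling, studied for a single sequence in \cite{MBE}.

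\begin{lemma}\label{lem:asym}
(a) For fixed $a$, $\log(1/\lambda_m(a))\sim\frac{1-a}{1+a}\log m$ as $m\to\infty$.
(b) For fixed $m$, $\log\lambda_m(a)/(2\log a)\to\beta_m$ as $a\to1$.
\end{lemma}

\begin{proof}
(a) Let $R=\sqrt{2\log m/(1-a^2)}$. Each event $G_t(l)\le R$ has probability at least $1-1/m$. By Harris' inequality, these events hold for all $l\ge2$ and $t\le K$ with probability at least $e^{-K}$. Independently, $G_t(1)\ge R$ for all $t\le K$ if $\gamma_1(1)\ge R$ and $\gamma_t(1)\ge(1-a)R$ for $2\le t\le K$. Hence $\lambda\ge\exp(-(1+o(1))(1-a)^2R^2/2)$.

Conversely, form $q=\lfloor\log m\rfloor$ disjoint groups of $\lfloor(m-1)/q\rfloor$ coordinates other than the first, and let
\[
F=\sum_{t\le K}\Big(\frac1q\sum_{\text{groups }I}\max_{l\in I}G_t(l)-G_t(1)\Big).
\]
Then $v_K\le\Pr(F\le0)$ and $\lim_K\E F/K=(1+o(1))R$. As a function of the $\gamma_t$, $F$ has Lipschitz constant at most $\sqrt{K(1+1/q)}/(1-a)$. Gaussian concentration gives the matching upper bound on $\lambda$.

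(b) Let $B$ be standard Brownian motion in $\mathbb R^m$. The sequence $a^{-t}G_t$ has the law of $B$ sampled at the times $\sum_{s=1}^ta^{-2s}$. Hence $\lambda\ge a^{2\beta_m}$.

For the converse, write $a=e^{-h}$ and let $W(s)=e^{-s}B(e^{2s})$, a stationary Ornstein--Uhlenbeck process. The sequence $W(th)-a^tW(0)$ is independent of $W(0)$ and has the law of $\sqrt{1-a^2}\,G_t$. So $\lead(W(th))\ge0$ for all $0\le t\le K$ with probability at least $v_K/m$. Between consecutive sampling times, $W$ is a nonnegative combination of its endpoints plus a bridge. The bridges are independent of each other and of the samples. For fixed $\delta\in(0,1)$, each exceeds $\delta/2$ in norm with probability $o(h)$. Therefore
\[
\frac{v_K}{m}(1-o(h))^K\le\Pr\big(\lead(W)\ge-\delta\text{ on }[0,Kh]\big)
\le\Pr\big(\lead(W)\ge0\text{ on }[0,Kh]\big)^{1-\delta}e^{\delta(1+Kh)}.
\]
The last step is H\"older's inequality with the Cameron--Martin formula, since adding $\delta$ to the first coordinate is a shift of squared norm $\delta^2(1+Kh/2)$. Letting $K\to\infty$ gives $h^{-1}\log\lambda\le-2\beta_m(1-\delta)+\delta+o(1)$. Now let $h\to0$ and then $\delta\to0$.
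\end{proof}
\end{appendices}

\small
\begin{thebibliography}{99}
\bibitem{AMZ} F.~Aurzada, S.~Mukherjee, and O.~Zeitouni. Persistence exponents in Markov chains. arXiv:1703.06447, 2017.
\bibitem{BBCM} G.~J. Baxter, R.~A. Blythe, W.~Croft, and A.~J. McKane. Utterance selection model of language change. \emph{Physical Review E}, 73, 2006.
\bibitem{BW} M.~Bena\"im and J.~W. Weibull. Deterministic approximation of stochastic evolution in games. \emph{Econometrica}, 71, 2003.
\bibitem{BS} K.~Binmore and L.~Samuelson. Evolutionary drift and equilibrium selection. \emph{Review of Economic Studies}, 66, 1999.
\bibitem{BG} M.~Bramson and D.~Griffeath. Capture problems for coupled random walks. In \emph{Random Walks, Brownian Motion, and Interacting Particle Systems}. Birkh\"auser, 1991.
\bibitem{BMS} A.~J. Bray, S.~N. Majumdar, and G.~Schehr. Persistence and first-passage properties in non-equilibrium systems. \emph{Advances in Physics}, 62, 2013.
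\bibitem{DeB} R.~D. DeBlassie. Exit times from cones in $\mathbb R^n$ of Brownian motion. \emph{Probability Theory and Related Fields}, 74, 1987.
\bibitem{Ellison} G.~Ellison. Learning, local interaction, and coordination. \emph{Econometrica}, 61, 1993.
\bibitem{FTS} M.~J. Fox, B.~Touri, and J.~S. Shamma. Dynamics in atomic signaling games. arXiv:1312.5983, 2013; \emph{Journal of Theoretical Biology}, 2015.
\bibitem{Kesten} H.~Kesten. An absorption problem for several Brownian motions. In \emph{Seminar on Stochastic Processes, 1991}. Birkh\"auser, 1992.
\bibitem{KS} Y.-G. Kim and J.~Sobel. An evolutionary approach to pre-play communication. \emph{Econometrica}, 63, 1995.
\bibitem{Lewis} D.~Lewis. \emph{Convention: A Philosophical Study}. Harvard University Press, 1969.
\bibitem{LS} W.~V. Li and Q.-M. Shao. A normal comparison inequality and its applications. \emph{Probability Theory and Related Fields}, 122, 2002.
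\bibitem{MBE} S.~N. Majumdar, A.~J. Bray, and G.~C. M.~A. Ehrhardt. Persistence of a continuous stochastic process with discrete-time sampling. \emph{Physical Review E}, 64, 2001.
\bibitem{Molchan} G.~Molchan. Leadership exponent in the pursuit problem for 1-D random particles. arXiv:2003.01550, 2020.
\bibitem{Paw} C.~Pawlowitsch. Finite populations choose an optimal language. \emph{Journal of Theoretical Biology}, 249, 2007.
\bibitem{PMR} C.~Pawlowitsch, P.~Mertikopoulos, and N.~Ritt. Neutral stability, drift, and the diversification of languages. \emph{Journal of Theoretical Biology}, 287, 2011.
\bibitem{TN} P.~E. Trapa and M.~A. Nowak. Nash equilibria for an evolutionary language game. \emph{Journal of Mathematical Biology}, 41, 2000.
\end{thebibliography}

\end{document}
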